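\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Matching Exponential Query Bounds for\\ Iso-Riemannian Barycentres on Learned Data Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of computing the iso-Riemannian barycentre of Diepeveen and Weber under a Euclidean pullback structure. This barycentre is a zero of a vector field. The existing convergence theory for it covers one-dimensional manifolds, while experiments show linear convergence in higher dimensions too. Consider at most $N$ points in dimension at most $d$, with latent codes in the unit ball, and a smooth decoder that is $(1+\delta)$-bi-Lipschitz, $0<\delta\le1$, and has an $H$-Lipschitz Jacobian. Put $k=\min\{d,N,H^2\}$. If $k$ exceeds an absolute constant and $\eps\le\delta/(2H)$, then the randomized complexity of bringing the field down to norm $\eps$ is
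\[
\bigl(\delta/(\eps\sqrt k)\bigr)^{\Theta(k)}
\]
queries per data point, even when one query reveals the decoder along an entire geodesic. In this regime no algorithm has a linear convergence guarantee in terms of $d,N,\delta,H$ alone, however close the decoder is to an isometry. For large data sets in high dimension the exponent is $\Theta(H^2)$, independently of $d$ and $N$. The upper bound combines a reduction to principal components with randomized subdivision. For the lower bound, we show that any small Lipschitz reweighting of a mean is produced by a single coupling layer, and we hide a long path in such a reweighting by means of a snowflake curve.
\end{abstract}

\section{Introduction}

A normalizing flow $\varphi:\R^d\to\R^d$ trained on a data set induces a flat Riemannian structure whose geodesics follow the data and whose manifold mappings are explicit \cite{D24,DBSS}. For example, the Riemannian barycentre of $x^1,\dots,x^N$ is obtained by encoding the points, averaging the codes and decoding the result. The geodesics of this structure need not have constant Euclidean speed, which distorts interpolation and clustering. Iso-Riemannian geometry \cite{DN} removes the distortion by reparametrizing every geodesic by Euclidean arc length.

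Diepeveen and Weber \cite{DW} develop first-order optimization in this geometry and introduce the corresponding mean. An \emph{iso-barycentre} is a point $x$ that solves
\begin{equation}\label{eq:problem}
\xi(x):=\frac1N\sum_{i=1}^N\log^{\iso}_x(x^i)=0 .
\end{equation}
They prove that solutions exist, and that iso-Riemannian descent finds one at a linear rate on one-dimensional manifolds \cite[Thms.~5--7]{DW}. With a line search, the same scheme converges linearly in their planar examples and on a 20-dimensional manifold learned from MNIST. They ask for a convergence theory for vector fields beyond dimension one, possibly under conditions weaker than iso-monotonicity \cite[Sec.~5]{DW}.

There are reasons to expect such a theory for \eqref{eq:problem}. The underlying structure is flat, the Riemannian barycentre is a natural starting point, and flows are regularized in training so that they stay close to local isometries \cite{DBSS,DN}. On the other hand, existence is proved by a topological argument, and problems of that kind can be very expensive. This paper settles what is possible when the first two derivatives of the decoder $\varphi^{-1}$ are controlled.

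\subsection{Contributions}

We assume that the codes $\varphi(x^i)$ lie in the unit ball, and that the decoder is $(1+\delta)$-bi-Lipschitz with an $H$-Lipschitz Jacobian, where $0<\delta\le1\le H$. Let $Q$ be the number of queries per data point that a randomized algorithm needs to reach $\|\xi(x)\|\le\eps$. A query reveals the decoder along one geodesic, so it is enough to evaluate any manifold mapping. Our main result is
\begin{equation}\label{eq:main}
Q=\Bigl(\frac{\delta}{\eps\sqrt k}\Bigr)^{\Theta(k)},\qquad k=\min\{d,N,H^2\},
\end{equation}
for $\eps\le\delta/(2H)$ and $k$ larger than an absolute constant. We know of no earlier lower bound for \eqref{eq:problem}, and of no upper bound whose exponent is free of $d$ and $N$. Earlier work, including the ideas that we borrow, is discussed in Appendix~\ref{app:related}.

\paragraph{An upper bound that is free of the dimension}
In latent coordinates, \eqref{eq:problem} asks for a fixed point of a reweighted mean of the codes, with $O(H)$-Lipschitz weights. This map contracts in all but $O(H^2)$ principal directions of the data. Searching the remaining directions by randomized subdivision gives the upper bound in \eqref{eq:main}.

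\paragraph{A matching lower bound}
We prove a converse: after doubling the data, every family of Lipschitz weights close to one comes from a coupling layer. The standard hard maps for Brouwer's theorem are close to the identity, and they fit into a reweighted mean only in $O(H)$ dimensions. We construct hard maps that fit in $\Omega(H^2)$ dimensions. They are close to the identity only along a fractal surface.

\paragraph{Limits of the vector field theory}
Under the same assumptions, no method for \eqref{eq:problem} converges linearly with constants that depend only on $d,N,\delta,H$. Closeness to an isometry affects only the base in \eqref{eq:main}. The result also gives a precise form to the observation in \cite{DW} that iso-barycentres lack a function-based formulation. Any smooth and cheaply computable objective whose gradient controls $\xi$ must do so with a H\"older exponent of order at most $1/k$.

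\subsection{Outline}

Section~\ref{sec:prelim} fixes the geometry and the query model. Section~\ref{sec:upper} contains the upper bound, and Section~\ref{sec:lower} the lower bound and its consequences. Section~\ref{sec:conclusions} lists what remains open. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the $\ell^2$-norm and the induced operator norm, and $\ball$ for the closed unit ball. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Iso-Riemannian geometry of Euclidean pullback manifolds}

\paragraph{Manifold mappings}
Let $\varphi$ be a smooth diffeomorphism of $\R^d$ and let $\psi:=\varphi^{-1}$. We call $\varphi(x)$ the latent code of $x$. The pullback geodesics are the images under $\psi$ of straight lines, and $\log_{\psi(p)}(\psi(y))=D_p\psi[y-p]$. The iso-logarithm rescales this vector so that its norm is the Euclidean length of the geodesic \cite{DN}. With $y^i:=\varphi(x^i)$, this means that
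\begin{equation}\label{eq:weights}
\log^{\iso}_{\psi(p)}(x^i)=w_i(p)\,D_p\psi[y^i-p],\qquad
w_i(p):=\frac{\int_0^1\|D_{p+t(y^i-p)}\psi[y^i-p]\|\,\mathrm dt}{\|D_p\psi[y^i-p]\|},
\end{equation}
where $w_i(y^i):=1$. We call the $w_i$ the \emph{weights} of $\psi$. They also make sense for $C^1$ diffeomorphisms.

\paragraph{Iso-barycentres}
By \eqref{eq:weights},
\begin{equation}\label{eq:V}
\xi(\psi(p))=D_p\psi[V(p)],\qquad V(p):=\frac1N\sum_{i=1}^Nw_i(p)(y^i-p).
\end{equation}
The code of an iso-barycentre therefore lies in the convex hull of the $y^i$. Restricting to a totally geodesic data manifold through the points does not change the solutions, so we work on all of $\R^d$. We call $x$ an \emph{$\eps$-iso-barycentre} if $\|\xi(x)\|\le\eps$. This is the stopping criterion used in \cite{DW}.

\subsection{Instances and queries}

\begin{definition}[Regular instances]
Let $0<\delta\le1$ and $H>0$. A smooth diffeomorphism $\psi$ is \emph{$(\delta,H)$-regular} if, for all $p,q,v$,
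\[
(1+\delta)^{-1}\|v\|\le\|D_p\psi[v]\|\le(1+\delta)\|v\|
\quad\text{and}\quad
\|D_p\psi-D_q\psi\|\le H\|p-q\| .
\]
A \emph{$(\delta,H)$-regular instance} consists of such a decoder and data whose codes lie in $\ball$.
\end{definition}

The unit ball is a normalization. For codes in a ball of radius $r$, replace $H$ by $rH$ and $\eps$ by $\eps/r$.

\begin{definition}[Geodesic queries]
A \emph{geodesic query} specifies a geodesic by two distinct points, or by a point and a non-zero velocity, in ambient or in latent coordinates. The answer consists of the corresponding latent line, together with $\psi$ and all its derivatives at every point of that line.
\end{definition}

One query suffices to evaluate $\varphi$, $\psi$ or their derivatives at a point. It also suffices for a logarithm, an exponential, a distance or a parallel transport, in either the Riemannian or the iso-Riemannian version. Evaluating $\xi$ takes one query per data point.

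\begin{definition}[Query complexity]
An algorithm receives the parameters, the data and their codes. It accesses $\psi$ by geodesic queries, and it outputs a point in ambient or latent coordinates. All other computation is free. We let $Q=Q(d,N,\delta,H,\eps)$ be the least number for which some randomized algorithm does the following. On every $(\delta,H)$-regular instance with $N'\le N$ points in dimension at most $d$, it makes at most $QN'$ queries and outputs an $\eps$-iso-barycentre with probability at least $1/2$.
\end{definition}

Throughout, $0<\delta\le1$ and
\[
k:=\min\{d,N,H^2\},\qquad R:=\frac{\delta}{\eps\sqrt k}.
\]

\section{Complexity from above}\label{sec:upper}

We first record what regularity of the decoder implies for the weights, and then use this to search in few dimensions. The proofs are given in Appendix~\ref{app:upper}.

\subsection{Iso-barycentres as reweighted means}

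\begin{lemma}[Regularity of the weights]\label{lem:weights}
Let $\psi$ be $(\delta,H)$-regular, and let the data be arbitrary.

Then, every $w_i$ takes values in $[(1+\delta)^{-2},(1+\delta)^2]$ and is $CH$-Lipschitz on $\R^d$.
\end{lemma}

Put $\bar w:=\frac1N\sum_iw_i$. By \eqref{eq:V}, the codes of the iso-barycentres are the fixed points of
\[
T(p):=\frac1N\sum_{i=1}^N\frac{w_i(p)}{\bar w(p)}\,y^i ,
\]
and Lemma~\ref{lem:weights} gives $\|\xi(\psi(p))\|\le8\|T(p)-p\|$.

\begin{remark}\label{rem:small}
On a regular instance, $T$ is $CH$-Lipschitz. If $H$ is below a small absolute constant, $T$ is thus a contraction, and $O(\log(2/\eps))$ iterations give an $\eps$-iso-barycentre for $\eps\le1$. Our results concern larger $H$.
\end{remark}

\subsection{Finding fixed points of reweighted means}

The codes have total variance at most one, so at most $O(H^2)$ principal components have standard deviation above $c/H$. In all other directions $T$ contracts. This is the source of the exponent.

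\begin{theorem}[Upper bound]\label{thm:upper}
Let $H\ge1$ and $0<\eps\le\delta/(2H)$.

Then, $Q\le R^{Ck}$.
\end{theorem}

\section{Complexity from below}\label{sec:lower}

The proof of Theorem~\ref{thm:upper} uses nothing about the weights beyond Lemma~\ref{lem:weights}. To show that the bound cannot be improved, we first prove that there is essentially nothing else to use. We then construct weights whose fixed points are hard to find. The proofs are given in Appendix~\ref{app:lower}.

\subsection{Weights produced by coupling layers}

Prescribing the stretch of a map in many directions at once is normally obstructed by integrability conditions. We avoid these by giving each data point a coordinate of its own. Write latent points as $(u,s)\in\R^\nu\times\R^L$. Given $c^1,\dots,c^L$ in the unit ball of $\R^\nu$, consider the $2L$ codes and the coupling layers
\begin{equation}\label{eq:layer}
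y^{i,\pm}:=(c^i,\pm e_i),\qquad
\psi(u,s):=\Bigl(u,\ \bigl((1+\alpha_i(u,\|s\|))\,s_i\bigr)_{i=1}^L\Bigr).
\end{equation}
For $\eta>0$ and $\Lambda\ge1$, call $W=(W_1,\dots,W_L)$ \emph{admissible} if every $W_i:\R^\nu\to[1-\eta,1+\eta]$ is $\Lambda$-Lipschitz.

\begin{proposition}[Realization of weights]\label{prop:realize}
There is an absolute constant $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$ and $\Lambda\ge1$, and fix an admissible $W$.

Then:
\begin{enumerate}[label=(\roman*)]
\item There is a $C^1$ diffeomorphism $\psi$ of the form \eqref{eq:layer} that is the identity for $\|s\|\ge1/4$, satisfies $\|D\psi-I\|\le C\eta$, has a $C\Lambda$-Lipschitz Jacobian, and has weights
\[
w_{i,\pm}(u,0)=W_i(u)\qquad\text{for }\|u\|\le1 .
\]
\item Fix $0<\lambda'\le\eta/\Lambda$. To each admissible $W'$ with $|W_i'-W_i|\le\Lambda\lambda'$ for all $i$, one can assign a diffeomorphism $\psi'$ of the same form, the identity for $\|s\|\ge1/4$ and with the same bounds on its Jacobian, whose weights satisfy
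\[
|w'_{i,\pm}(u,0)-W_i'(u)|\le C\Lambda\lambda'^2\qquad\text{for }\|u\|\le1 .
\]
The map $\psi'(u,\cdot)$ depends on $W'$ only through its restriction to $u+3\lambda'\ball$.
\end{enumerate}
\end{proposition}

No constant here depends on $\nu$ or $L$. Part (ii) allows us to hide information in a small region.

\subsection{A hard family of fixed-point problems}

The Jacobian of $T$ is an average of rank-one matrices of norm $O(H)$, so its nuclear norm is $O(H)$. Hence $T$ can be close to the identity on an $n$-dimensional region, in the $C^1$ sense, only if $n=O(H)$. To reach $n\asymp H^2$ we need maps in which \emph{each single coordinate} is $O(1)$-Lipschitz for the normalized norm
\[
|z|_n:=\|z\|/\sqrt n .
\]
Such a map can agree with the identity on a set whose chords are spread evenly over the coordinates. We construct a very long curve with this property.

Fix integers $n\ge1500$ and $m\ge0$, and put
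\begin{equation}\label{eq:params}
b:=\lfloor e^{n/144}\rfloor\ge2^{15},\qquad \rho:=32^{-m}/6,\qquad S:=\lfloor(b^{m+1}/2)^{1/2}\rfloor,\qquad M:=S^2 .
\end{equation}

\begin{lemma}[A snowflake curve with evenly spread chords]\label{lem:curve}
There is a curve $\gamma:[0,M]\to[-3,3]^{2n}$ with $\gamma(0)=0$ such that, for all $t,t'$ and $v:=\gamma(t)-\gamma(t')$:
\begin{enumerate}[label=(\roman*)]
\item $\|v\|_\infty\le14|v|_n$;
\item $|v|_n\ge\rho\min\{1,|t-t'|\}$ and $\max\{|v|_n,\|v\|_\infty\}\le14\rho|t-t'|$.
\end{enumerate}
\end{lemma}

The surface $\gamma\times\gamma$ is a copy of the square $[0,M]^2$, and we hide a path in this square. A \emph{path} is a function $\beta:[0,M]\to[0,S]$ that is affine on each interval $[lS,(l+1)S]$, with $\beta(0)=0$ and $\beta_l:=\beta(lS)\in\{1,\dots,S\}$ for $l=1,\dots,S$. Every path is $1$-Lipschitz. A \emph{probe} at $(t_1,t_2)\in[0,M]^2$ returns ``miss'' if $|\beta(t_1)-t_2|>2$. Otherwise it returns the restriction of $\beta$ to $[0,\min\{t_1+2,M\}]$.

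\begin{lemma}[Finding the end of a path]\label{lem:path}
Let $\beta_1,\dots,\beta_S$ be independent and uniform.

Then, a randomized algorithm that makes fewer than $S/20$ probes outputs $\beta(M)$ with probability less than $1/2$.
\end{lemma}

For $z\in\R^{5n}$, let $\hat z\in\R^{4n}$ denote its first $4n$ coordinates.

\begin{proposition}[Hard maps with Lipschitz coordinates]\label{prop:hard}
There are an absolute constant $K_0$, a map $F^0$ and, for each path $\beta$, a map $F^\beta$, all from $\R^{5n}$ to $[-5,5]^{5n}$, such that:
\begin{enumerate}[label=(\roman*)]
\item Every coordinate of $F^0$ and $F^\beta$ is $K_0$-Lipschitz for $|\cdot|_n$. Moreover, $\|F^\beta(z)-F^0(z)\|_\infty\le16\rho$ for all $z$, and $F^\beta(z)=F^0(z)$ if $|\hat z|_n>6.1$.
\item If $|F^\beta(z)-z|_n\le\rho/2000$, then $\beta(M)$ can be read off from $z$ without any probe.
\item For every $\hat z_0\in\R^{4n}$, one probe determines $F^\beta$ on the cylinder $\{z:|\hat z-\hat z_0|_n\le\rho/4\}$.
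\end{enumerate}
\end{proposition}

\subsection{Implications for iso-barycentres}

Using the coordinates of $F^\beta$ as weights in Proposition~\ref{prop:realize}, and then mollifying, gives the lower bound.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$ and $R\ge2$.

Then, $Q\ge R^{ck}$. The hard instances share one data set, and both their dimension and their number of points are at most $k$.
\end{theorem}

\begin{corollary}[Matching bounds]\label{cor:tight}
Let $k\ge k_0$ and $0<\eps\le\delta/(2H)$.

Then, $R^{ck}\le Q\le R^{Ck}$. In particular, $Q=(\delta/(H\eps))^{\Theta(H^2)}$ whenever $d,N\ge H^2$.
\end{corollary}

Already at $\eps=\delta/(2H)$, the cost for $d,N\ge H^2$ is $2^{\Theta(H^2)}$. The Riemannian barycentre of the same instances takes one query.

\begin{corollary}[No linear rate and no efficient objective]\label{cor:merit}
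Fix $d,N,\delta,H$ with $k\ge k_0$, and consider the instances in the definition of $Q$.

Then:
\begin{enumerate}[label=(\roman*)]
\item No algorithm finds an $\eps$-iso-barycentre on all of them, with probability at least $1/2$, using $\eps^{-o(1)}$ queries as $\eps\to0$.
\item Let $B,\vartheta>0$. Suppose that each instance has an objective $f\ge0$ with $f(0)\le B$, whose gradient is $B$-Lipschitz, can be evaluated with $B$ queries per data point, and satisfies $\|\xi(x)\|\le B\|\nabla f(x)\|^{\vartheta}$ for all $x$. Then $\vartheta\le C/k$.
\end{enumerate}
\end{corollary}

\begin{remark}
Each trial step of iso-Riemannian descent with line search \cite[Alg.~1]{DW} uses at most $N+1$ geodesic queries, so part (i) applies to it. It applies equally to higher-order and retraction-based variants built from such queries. The statement excludes rates that are uniform over the class. It does not exclude linear convergence on a particular instance, such as those observed in \cite{DW}.
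\end{remark}

\section{Conclusions}\label{sec:conclusions}

For pullback structures with two controlled derivatives, we have determined the randomized query complexity of iso-barycentres up to a constant factor in the exponent, provided that $k\ge k_0$ and $\eps\le\delta/(2H)$. The one-dimensional theory of \cite{DW} has no extension to this whole class. The quantity that governs the difficulty is the second derivative of the decoder, measured at the scale of the data. When it is small, a fixed-point iteration converges linearly. When it is large, its square plays the role of the dimension. A penalty on the deviation from isometry does not control this quantity, which suggests regularizing second derivatives when iso-barycentres are needed downstream.

Several questions remain. Our constants are far from sharp, and we do not locate the transition between Remark~\ref{rem:small} and Theorem~\ref{thm:lower}. The two bounds are matched only for $\eps\le\delta/(2H)$. The higher derivatives of our hard decoders are not bounded uniformly in $\eps$, so a bound on the third derivative might lower the exponent. Finally, our instances are worst-case constructions in a query model, and they leave open how trained networks behave.

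\begin{thebibliography}{99}
\bibitem{ACP} I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
\bibitem{Assouad} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 111:429--448, 1983.
\bibitem{ADD} I. Attias, Y. Dagan, C. Daskalakis, R. Yao, and M. Zampetakis. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884, version of November 2026.
\bibitem{CD} X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. \emph{J. ACM}, 55(3), 2008.
\bibitem{CT} X. Chen and S.-H. Teng. Paths beyond local search: A nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088, 2007.
\bibitem{C26} C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
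\bibitem{CB} C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. In \emph{COLT}, 2023.
\bibitem{D24} W. Diepeveen. Pulling back symmetric Riemannian geometry for data analysis. Preprint, 2024.
\bibitem{DBSS} W. Diepeveen, G. Batzolis, Z. Shumaylov, and C.-B. Sch\"onlieb. Score-based pullback Riemannian geometry: Extracting the data manifold geometry using anisotropic flows. In \emph{ICML}, 2025.
\bibitem{DN} W. Diepeveen and D. Needell. Manifold learning with normalizing flows: Towards regularity, expressivity and iso-Riemannian geometry. arXiv:2505.08087, 2025.
\bibitem{DW} W. Diepeveen and M. Weber. Iso-Riemannian optimization on learned data manifolds. arXiv:2510.21033, 2025.
\bibitem{NVP} L. Dinh, J. Sohl-Dickstein, and S. Bengio. Density estimation using Real NVP. In \emph{ICLR}, 2017.
\bibitem{HM} L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{NeurIPS}, 2021.
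\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 5:379--416, 1989.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.
\bibitem{McS} E. J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.
\bibitem{Rub} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016.
\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.
\end{thebibliography}

\appendix

\section{Related work}\label{app:related}

\paragraph{Lower bounds on manifolds}
Lower bounds for geodesically convex optimization go back to Hamilton and Moitra \cite{HM}. They were extended in \cite{CB}, and are now tight for Lipschitz objectives on hyperbolic space \cite{C26,Wu}. In those works the manifold is known, the objective is hidden, and the extra difficulty comes from negative curvature. Here the data are known, the manifold is flat, and the unknown is the learned diffeomorphism.

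\paragraph{Query complexity of fixed points}
Hirsch, Papadimitriou and Vavasis \cite{HPV} proved that Brouwer fixed points need exponentially many queries, by making the displacement follow a hidden path. Sharp deterministic bounds and nearly sharp randomized bounds on grids are due to Chen and Deng \cite{CD} and Chen and Teng \cite{CT}. Rubinstein \cite{Rub} treated the normalized Euclidean norm by routing the path through an error-correcting code. Reductions from these results give hardness for other self-consistency problems, such as performative prediction \cite{ACP}.

We take the hidden path from \cite{HPV} and the use of codes from \cite{Rub}. Those results do not give Theorem~\ref{thm:lower}, because their maps are small perturbations of the identity. What Proposition~\ref{prop:hard} adds is a dimension-free Lipschitz bound on every coordinate, at all accuracies.

On the algorithmic side, Attias, Dagan, Daskalakis, Yao and Zampetakis \cite{ADD} analyze recursive cover-based search for randomly perturbed maps, with a cost exponential in the dimension. Step 2 in the proof of Theorem~\ref{thm:upper} is a version of that search with ellipsoids in place of balls. Step 1, which removes the dimension, is a Lyapunov--Schmidt reduction.

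\paragraph{Other tools}
The curve in Lemma~\ref{lem:curve} is a lacunary sum with the scales split by parity, as in Assouad's embedding of snowflakes \cite{Assouad}. The maps \eqref{eq:layer} are a variant of affine coupling layers \cite{NVP}, in which the scale also depends on $\|s\|$. We build them by a Whitney-type extension from the regularization of Lasry and Lions \cite{LL}, whose constants do not depend on the dimension.

\section{Supplementary material to Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The range of $w_i$ follows directly from \eqref{eq:weights}. Put $g(q,v):=\log\|D_q\psi[v]\|$ and $G_q:=(D_q\psi)^\top D_q\psi$. The matrix $G_q$ has spectrum in $[1/4,4]$ and is $4H$-Lipschitz in $q$. For unit vectors $v$, we therefore have $\|\nabla_qg\|\le2H$, and $\nabla_vg=G_qv/(v^\top G_qv)$ is $CH$-Lipschitz in $q$.

For $p\ne y^i$, let $\ell:=\|y^i-p\|$, $v:=(y^i-p)/\ell$ and $p_t:=p+t(y^i-p)$. Then
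\[
w_i(p)=\int_0^1\exp\bigl(g(p_t,v)-g(p,v)\bigr)\,\mathrm dt .
\]
Differentiate the exponent with respect to $p$. The two base points contribute at most $4H$. Since $\|D_pv\|\le1/\ell$, the direction contributes at most
\[
\ell^{-1}\|\nabla_vg(p_t,v)-\nabla_vg(p,v)\|\le CH .
\]
The integrand is at most $4$, so $\|\nabla w_i\|\le CH$ away from $y^i$. The exponent is at most $2H\ell$ in absolute value, so $w_i$ is continuous at $y^i$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider an instance with $N'\le N$ points in dimension $d'\le d$. Translate the latent coordinates so that the codes have mean zero. Then $T(p)=Y\theta(p)$, where
\[
Y:=N'^{-1/2}[y^1,\dots,y^{N'}],\qquad \theta(p):=N'^{-1/2}\bigl(w_i(p)/\bar w(p)-1\bigr)_{i=1}^{N'} .
\]
The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $Y$ satisfy $\sum_j\sigma_j^2\le1$. By Lemma~\ref{lem:weights}, there is an absolute constant $A\ge1$ such that $\|\theta\|\le A\delta$ and $\theta$ is $AH$-Lipschitz. Evaluating $\theta$ costs one query per data point. It suffices to find $p$ with $\|T(p)-p\|\le\eps/8$.

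\emph{Step 1: reduction to principal components.}
Let $\kappa:=\min\{d',N',\lceil16A^2H^2\rceil\}$, so that $\kappa\le Ck$. Let $P$ be the projection onto the first $\kappa$ left singular vectors of $Y$. Then $\|(I-P)Y\|\le1/(4AH)$. Hence $(I-P)T$ is $\frac14$-Lipschitz and bounded by $\delta/(4H)$.

For $u$ in the range of $P$, define
\[
g_0(u):=0,\qquad g_{j+1}(u):=(I-P)T(u+g_j(u)).
\]
By induction, each $g_j$ is $\frac13$-Lipschitz and $\|g_{j+1}-g_j\|\le4^{-j}\delta/(4H)$. Take $J:=\lceil\log_4(4\delta/(H\eps))\rceil$ and $p(u):=u+g_J(u)$. Then
\[
\|(I-P)(T(p(u))-p(u))\|=\|g_{J+1}(u)-g_J(u)\|\le\eps/16 .
\]

Identify the range of $P$ with $\R^\kappa$ through the singular vectors. Then $PY=\Sigma O$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_\kappa)$ and $O$ has orthonormal rows. The map $\Theta(u):=O\theta(p(u))$ is bounded by $A\delta$ and is $\Lambda$-Lipschitz for $\Lambda:=2AH$. It can be evaluated with $J+1$ queries per data point. It remains to find $u\in\R^\kappa$ with
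\begin{equation}\label{eq:goal}
\|u-\Sigma\Theta(u)\|\le2\epsilon,\qquad \epsilon:=\eps/32 .
\end{equation}

\emph{Step 2: subdivision.}
Draw $v$ uniformly from $\epsilon\ball$. By Brouwer's theorem, the set $\mathcal K:=A\delta\Sigma\ball+\epsilon\ball$ contains a point $u^*$ with $u^*=\Sigma\Theta(u^*)+v$. For $l=0,\dots,l^*:=\lceil\log_2(1+\Lambda)\rceil$, let $r_l:=2^{-l}\epsilon$, and let $\mathcal N_l$ be a maximal $r_l$-separated subset of $\mathcal K$, chosen independently of $v$. Call $u\in\mathcal N_l$ \emph{alive} if
\[
u-\Sigma\Theta(u)-v\in r_l(\ball+\Lambda\Sigma\ball).
\]
Every $u\in\mathcal N_l$ within distance $r_l$ of $u^*$ is alive. Every alive point of $\mathcal N_{l^*}$ satisfies \eqref{eq:goal}.

The algorithm evaluates $\Theta$ on all of $\mathcal N_0$. At level $l+1$ it evaluates $\Theta$ at those points of $\mathcal N_{l+1}$ that lie within $3r_{l+1}$ of a point found alive at level $l$. By a volume comparison, there are at most $7^\kappa$ of these for each alive point. By induction on $l$, every point of $\mathcal N_l$ within $r_l$ of $u^*$ is evaluated, and such a point exists by maximality. So the algorithm always finds a solution of \eqref{eq:goal}.

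\emph{Step 3: counting.}
For $a,a'\ge0$ we have $a\ball+a'\Sigma\ball\subset2(aI+a'\Sigma)\ball$. Since $\frac1\kappa\sum_{j\le\kappa}\sigma_j\le\kappa^{-1/2}$, the inequality of arithmetic and geometric means gives
\[
\operatorname{vol}(a\ball+a'\Sigma\ball)\le\bigl(2(a+a'/\sqrt\kappa)\bigr)^\kappa\operatorname{vol}(\ball).
\]
Consequently, for each fixed $u\in\mathcal N_l$,
\[
|\mathcal N_l|\le\Bigl(\frac{4(2\epsilon+A\delta/\sqrt\kappa)}{r_l}\Bigr)^\kappa,
\qquad
\mathbb P(u\text{ is alive})\le\Bigl(\frac{2r_l(1+\Lambda/\sqrt\kappa)}{\epsilon}\Bigr)^\kappa .
\]
Thus $|\mathcal N_0|$, and the expected number of alive points at any level, are at most
\[
\Bigl(8\Bigl(2+\frac{A\delta}{\epsilon\sqrt\kappa}\Bigr)\Bigl(1+\frac{\Lambda}{\sqrt\kappa}\Bigr)\Bigr)^\kappa
\le\Bigl(\frac{C\delta}{\eps\sqrt\kappa}\Bigr)^{2\kappa}
=(CR)^{2\kappa}\Bigl(\frac k\kappa\Bigr)^\kappa\le(CR)^{2\kappa}e^k .
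\]
The first inequality uses $\sqrt\kappa\le CH\le C\delta/\eps$. Both $J+1$ and $l^*+1$ are at most $C\log(\delta/\eps)=C\log(R\sqrt k)$. As $R\ge2$ and $\kappa\le Ck$, the expected number of queries per data point is at most $R^{Ck}$. Stopping at twice this number gives success probability at least $1/2$ by Markov's inequality.
\end{proof}

\section{Supplementary material to Section~\ref{sec:lower}}\label{app:lower}

\subsection{Realization of weights}

A \emph{profile of type $(K,\lambda)$} is a continuous function $\alpha:\R^\nu\times[0,\infty)\to\R$ with the following properties. It vanishes for $r\ge\lambda$, it has a locally Lipschitz gradient for $r>0$, and
\[
|\alpha|\le K\lambda,\qquad \|D\alpha\|\le K,\qquad \|D^2\alpha(u,r)\|\le K/r\quad\text{almost everywhere}.
\]
If $\lambda'\le\lambda$, the sum of profiles of types $(K,\lambda)$ and $(K',\lambda')$ has type $(K+K',\lambda)$.

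\begin{lemma}\label{lem:extend}
Let $K,\lambda>0$. To each $K$-Lipschitz $a:\R^\nu\to[-K\lambda,K\lambda]$ one can assign a profile $\mathcal E_{K,\lambda}a$ of type $(CK,\lambda)$ that equals $a$ at $r=0$. The assignment does not increase uniform distances, and $\mathcal E_{K,\lambda}a(u,\cdot)$ depends only on the restriction of $a$ to $u+3\lambda\ball$.
\end{lemma}

\begin{proof}
For $r>0$ put
\[
\mathcal S_ra(u):=\sup_{u'}\inf_{u''}\Bigl\{a(u'')+\frac K{4r}\|u'-u''\|^2-\frac K{2r}\|u-u'\|^2\Bigr\}.
\]
We use the theorem of Lasry and Lions \cite{LL}. For a bounded uniformly continuous function on a Hilbert space and $0<\tau'<\tau$, an inf-convolution with $\|\cdot\|^2/(2\tau)$ followed by a sup-convolution with $-\|\cdot\|^2/(2\tau')$ gives a differentiable function whose gradient is $\max\{1/\tau',1/(\tau-\tau')\}$-Lipschitz. Here $\tau=2r/K$ and $\tau'=r/K$, so $\nabla\mathcal S_ra$ is $K/r$-Lipschitz.

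Both convolutions preserve the Lipschitz constant $K$ and the bound $K\lambda$, and neither increases uniform distances. The first lowers $a$ by at most $Kr$ and the second raises the result by at most $Kr/2$, so $|\mathcal S_ra-a|\le Kr$. The infimum is attained within distance $2r$ of $u'$, and the supremum within distance $r$ of $u$. Hence $\mathcal S_ra(u)$ depends only on the restriction of $a$ to $u+3r\ball$.

Let $r_j:=2^{-j}\lambda$, $a_0:=0$, and $a_j:=\mathcal S_{r_j}a$ for $j\ge1$. Then $|a_j-a|\le Kr_j$ for all $j\ge0$. Fix a smooth $\phi:\R\to[0,1]$ that equals $0$ near $1/2$ and $1$ near $1$. Define
\[
\mathcal E_{K,\lambda}a(u,r):=a_{j+1}(u)+\phi(r/r_j)\bigl(a_j(u)-a_{j+1}(u)\bigr)\qquad\text{for }r_{j+1}\le r\le r_j .
\]
Extend it by $0$ for $r\ge\lambda$ and by $a$ at $r=0$. The required bounds follow from $|a_j-a_{j+1}|\le2Kr_j$, $\|\nabla a_j\|\le K$, and the Lipschitz bound $K/r_j$ on $\nabla a_j$.
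\end{proof}

\begin{lemma}\label{lem:layer}
Let $\alpha_1,\dots,\alpha_L$ be profiles of type $(K,\lambda)$. Then, the map $\psi$ in \eqref{eq:layer} is $C^1$, satisfies $\|D\psi-I\|\le2K\lambda$, and has a $4K$-Lipschitz Jacobian.
\end{lemma}

\begin{proof}
Put $\hat\alpha_i(u,s):=\alpha_i(u,\|s\|)$ and $U:=(\hat\alpha_is_i)_{i}$. For $s\ne0$ we have $\|D\hat\alpha_i\|\le K$ and $\|D^2\hat\alpha_i\|\le2K/\|s\|$. Writing $v_i$ for the $s_i$-component of a vector $v$,
\begin{align*}
DU_i[v]&=\hat\alpha_iv_i+s_i\,D\hat\alpha_i[v],\\
D^2U_i[v,v']&=v_i'\,D\hat\alpha_i[v]+v_i\,D\hat\alpha_i[v']+s_i\,D^2\hat\alpha_i[v,v'] .
\end{align*}
Take Euclidean norms over $i$, and recall that $U$ vanishes for $\|s\|\ge\lambda$. This gives $\|DU\|\le2K\lambda$ and $\|D^2U\|\le4K$ off the subspace $s=0$. At $(u,0)$ the map $U$ is differentiable with $DU_i[v]=\alpha_i(u,0)v_i$, which is the limit of the expression above. So $DU$ is continuous, and both bounds hold globally.
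\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
\emph{Step 1: the weights of a coupling layer.}
Fix $i$ and put $\Delta(u):=\|c^i-u\|$. For a profile $\alpha$ and $\|u\|\le2$, define
\[
g_u(t):=t\,\alpha(u+t(c^i-u),t),\qquad
\mathcal L[\alpha](u):=\int_0^1\sqrt{\Delta(u)^2+(1+\dot g_u(t))^2}\,\mathrm dt .
\]
For $\alpha=\alpha_i$, the layer \eqref{eq:layer} maps the segment from $(u,0)$ to $y^{i,\pm}$ to the curve
\[
t\mapsto\bigl(u+t(c^i-u),\ \pm(t+g_u(t))e_i\bigr).
\]
Therefore
\begin{equation}\label{eq:wformula}
w_{i,\pm}(u,0)=\frac{\mathcal L[\alpha_i](u)}{\sqrt{\Delta(u)^2+(1+\alpha_i(u,0))^2}} .
\end{equation}
This involves only $\alpha_i$, so each $i$ can be treated separately.

Suppose that $\alpha$ has type $(K,\lambda)$ with $\lambda\le1/4$. We have $\dot g_u=\alpha+t\,D\alpha[(c^i-u,1)]$ and $\|(c^i-u,1)\|\le4$. Hence $\dot g_u(t)$ vanishes for $t\ge\lambda$, is bounded by $5K\lambda$, and is $6K$-Lipschitz in $u$. Since $g_u$ is linear in $\alpha$, it follows that
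\begin{equation}\label{eq:length}
\bigl|\mathcal L[\tilde\alpha+\alpha]-\mathcal L[\tilde\alpha]\bigr|\le5K\lambda^2\ \text{ for every profile }\tilde\alpha,
\qquad \operatorname{Lip}\mathcal L[\alpha]\le1+6K\lambda .
\end{equation}
Also $\mathcal L[0]=\sqrt{\Delta^2+1}$, and $\mathcal L[\alpha]\ge1$ because $g_u(0)=g_u(1)=0$.

\emph{Step 2: proof of (i).}
The equation $\ell/\sqrt{\Delta^2+(1+a)^2}=w$ is solved by
\[
a=\mathcal A(\ell,w,\Delta):=\sqrt{\ell^2/w^2-\Delta^2}-1 .
\]
On the compact region $0\le\Delta\le3$, $|\ell-\sqrt{\Delta^2+1}|\le10^{-2}$, $|w-1|\le10^{-2}$, the radicand is at least $1/2$. So there is an absolute $C_1\ge1$ that bounds the partial derivatives of $\mathcal A$ there, and
\[
|\mathcal A|\le C_1\bigl(|\ell-\sqrt{\Delta^2+1}|+|w-1|\bigr).
\]

Put $K:=5C_1\Lambda$ and $\lambda:=\eta/\Lambda\le\eta$. Let $\mathcal C$ be the set of $K$-Lipschitz functions $\R^\nu\to[-K\lambda,K\lambda]$ that vanish outside $2\ball$. It is convex, and compact in the uniform norm. For $a\in\mathcal C$, write $\mathcal L_a:=\mathcal L[\mathcal E_{K,\lambda}a]$. By \eqref{eq:length}, if $\eta_0\le10^{-2}$ is small enough, then
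\[
|\mathcal L_a-\sqrt{\Delta^2+1}|\le C\eta^2\le\eta,\qquad \operatorname{Lip}\mathcal L_a\le2 .
\]
Let $\zeta(u):=\min\{1,\max\{0,2-\|u\|\}\}$, and define
\[
\Psi(a):=\zeta\cdot\mathcal A(\mathcal L_a,W_i,\Delta),
\]
extended by zero outside $2\ball$. This function is bounded by $2C_1\eta\le K\lambda$. Its Lipschitz constant is at most $C_1(3+\Lambda)+2C_1\eta\le K$. So $\Psi$ maps $\mathcal C$ into itself.

The map $\Psi$ is continuous. Indeed, if $a_j\to a$ uniformly, then the profiles converge uniformly. Their gradients then converge at every point with $r>0$, by the common bound on the second derivatives. By dominated convergence, $\mathcal L_{a_j}\to\mathcal L_a$ pointwise. The convergence is uniform on $2\ball$ because these functions are $2$-Lipschitz.

Schauder's theorem gives a fixed point $a_i\in\mathcal C$ of $\Psi$. Take $\alpha_i:=\mathcal E_{K,\lambda}a_i$. For $\|u\|\le1$ we have $\zeta(u)=1$, so \eqref{eq:wformula} gives $w_{i,\pm}(u,0)=W_i(u)$. The bounds on $\psi$ follow from Lemma~\ref{lem:layer}. They make $\psi$ a diffeomorphism once $C\eta_0<1$.

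\emph{Step 3: proof of (ii).}
Keep $a_i$ and $\alpha_i$ from Step 2, and put $a_i':=\zeta\cdot\mathcal A(\mathcal L_{a_i},W_i',\Delta)$. As before, $a_i'$ is $K$-Lipschitz. Moreover, $|a_i'-a_i|\le C_1\Lambda\lambda'\le2K\lambda'$. We may therefore set
\[
\alpha_i':=\alpha_i+\mathcal E_{2K,\lambda'}(a_i'-a_i).
\]
This is a profile of type $(CK,\lambda)$, so Lemma~\ref{lem:layer} applies to the resulting layer $\psi'$. The locality claim follows from Lemma~\ref{lem:extend}, because $a_i'(u)$ depends on $W'$ only through $W_i'(u)$. Finally, for $\|u\|\le1$, equation \eqref{eq:wformula} gives
\[
w'_{i,\pm}(u,0)=W_i'(u)\,\frac{\mathcal L[\alpha_i'](u)}{\mathcal L[\alpha_i](u)} .
\]
By \eqref{eq:length} and $\mathcal L[\alpha_i]\ge1$, the ratio differs from $1$ by at most $C\Lambda\lambda'^2$.
\end{proof}

\subsection{The hard fixed-point problems}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
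\emph{Step 1: a closed curve at one scale.}
By Hoeffding's inequality, two independent uniform sign vectors in $\R^n$ have an inner product exceeding $n/6$ in absolute value with probability at most $2e^{-n/72}$. Since $b(b-1)e^{-n/72}<1$, there are $v_0,\dots,v_{b-1}\in\{\pm1\}^n$ with $|\langle v_l,v_{l'}\rangle|\le n/6$ for $l\ne l'$. Let $\omega:\R\to[-1,1]^n$ be the $b$-periodic piecewise linear curve with $\omega(l)=v_l$. With $e:=\min\{1,\dist(t-t',b\mathbb Z)\}$, we claim that
\begin{equation}\label{eq:omega}
e/2\le|\omega(t)-\omega(t')|_n\le\|\omega(t)-\omega(t')\|_\infty\le2e .
\end{equation}

The upper bounds are clear. For the lower bound, write the difference as a combination of at most four of the $v_l$. Their normalized Gram matrix has eigenvalues at least $1-3/6=1/2$. The squared norm of the coefficient vector is at least $e^2/2$, by three cases:
\begin{itemize}
\item If the two points lie on the same edge, it equals $2e^2$.
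\item If they lie on adjacent edges, at parameter distances $a$ and $a'$ from the common vertex, it equals $a^2+a'^2+(a-a')^2\ge(a+a')^2/2$.
\item If they lie on disjoint edges, it is at least $1$.
\end{itemize}
This proves \eqref{eq:omega}.

\emph{Step 2: summing over scales.}
Put $q:=1/32$ and $\gamma:=(\gamma^0,\gamma^1)$, where
\[
\gamma^\iota(t):=\sum_{0\le j\le m,\ j\equiv\iota\ (\mathrm{mod}\ 2)}q^{m-j}\bigl(\omega(t/b^j)-\omega(0)\bigr).
\]
Then $\gamma(0)=0$ and $\|\gamma\|_\infty\le2/(1-q)\le3$. Fix $t,t'\in[0,M]$ and put $\tau:=|t-t'|$. Define
\[
d_j:=q^{m-j}\min\{1,\dist(\tau/b^j,b\mathbb Z)\}\quad(0\le j\le m),\qquad d_{m+1}:=0 .
\]
By \eqref{eq:omega}, both norms of the $j$-th summand of $v=\gamma(t)-\gamma(t')$ lie in $[d_j/2,2d_j]$. Since $d_j\le q^m\tau(qb)^{-j}$ and $qb\ge2^{10}$, both norms of $v$ are at most $2\sum_jd_j\le14\rho\tau$.

Let $J\ge0$ be the least integer with $\tau\le b^{J+1}/2$. Then $J\le m$ and $d_J=q^{m-J}\min\{1,\tau/b^J\}$. If $J\ge1$, then $\tau>b^J/2$, so $d_J\ge q^{m-J}/2\ge q^m$. In all cases $d_J\ge q^m\min\{1,\tau\}$.

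The finer scales satisfy $\sum_{j<J}d_j\le q^{m-J}q/(1-q)\le\frac2{31}d_J$. For the coarser scales, use $q^{m-J}\tau/b^J\le\frac b2d_J$ to obtain
\[
\sum_{j\ge J+2}d_j\le\frac b2\,d_J\sum_{l\ge2}(qb)^{-l}\le\frac{d_J}{q^2b}\le\frac{d_J}{32}.
\]
So the terms with $j\notin\{J,J+1\}$ add up to at most $d_J/8$.

Put $D:=d_J+d_{J+1}$. The scales $J$ and $J+1$ belong to different blocks of $\gamma$. The $|\cdot|_n$-norms of the two blocks of $v$ therefore add up to at least $D/2-2d_J/8\ge D/4$. Hence
\[
|v|_n\ge\frac{D}{4\sqrt2}\ge\frac D6\ge\rho\min\{1,\tau\},\qquad
\|v\|_\infty\le2\Bigl(D+\frac{d_J}8\Bigr)\le\frac94D\le14|v|_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Fix the random seed, and suppose that the algorithm makes $\tau<S/20$ probes. Consider a modified oracle. It answers the $j$-th probe truthfully if $t_1\le(2j-1)S$, and it returns ``miss'' otherwise. Its $j$-th answer involves only $\beta_1,\dots,\beta_{2j}$ and the probe. Against this oracle, the $j$-th probe is thus a function of $\beta_1,\dots,\beta_{2j-2}$, and the output is independent of $\beta_S=\beta(M)$.

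Suppose that the $j$-th probe has $t_1>(2j-1)S$. Then $\beta(t_1)$ is a convex combination of $\beta_l$ and $\beta_{l+1}$ for some $l\ge2j-1$, and both are independent of the probe. One of the two coefficients is at least $1/2$. Conditionally on the other height, the event $|\beta(t_1)-t_2|\le2$ confines this height to an interval of length $8$. So the modified answer is wrong with probability at most $9/S$.

The runs against the two oracles therefore agree except with probability $9\tau/S$. The true run succeeds with probability at most $(9\tau+1)/S<1/2$, since $S\ge128$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
All distances in this proof are measured in $|\cdot|_n$.

\emph{Step 1: two maps that do not depend on $\beta$.}
By Lemma~\ref{lem:curve}(i), each coordinate function is $14$-Lipschitz on the image of $\gamma$. A real Lipschitz function on a subset of a metric space extends with the same constant \cite{McS}. Extending and truncating each coordinate gives a map $G:\R^{2n}\to[-3,3]^{2n}$ with $14$-Lipschitz coordinates and $G\circ\gamma=\gamma$.

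Let $\mathcal U$ be the open $\rho/8$-neighbourhood of the image of $\gamma$. For $x\in\mathcal U$, put $\delta_t:=|x-\gamma(t)|_n$, and let $\pi(x)$ be the smaller of $M$ and
\[
\min\{t+2\delta_t/\rho:\ t\in[0,M],\ \delta_t\le\rho/2\}.
\]
Let $\gamma(t_0)$ be a nearest point to $x$. Any feasible $t$ has $|\gamma(t)-\gamma(t_0)|_n\le\delta_t+\delta_{t_0}<\rho$. Lemma~\ref{lem:curve}(ii) then gives $\rho|t-t_0|\le\delta_t+\delta_{t_0}$. Comparing with $t_0$, a minimizer $t$ satisfies $2\delta_t-2\delta_{t_0}\le\rho(t_0-t)$, and hence $\delta_t\le3\delta_{t_0}<3\rho/8$. In particular, it remains feasible when $x$ moves by at most $\rho/8$. It follows that
\begin{equation}\label{eq:pi}
\pi(\gamma(t))=t,\qquad |\pi(x)-\pi(x')|\le2|x-x'|_n/\rho\quad\text{for }x,x'\in\mathcal U\text{ with }|x-x'|_n\le\rho/8 .
\end{equation}

\emph{Step 2: definition of the maps.}
Put $\Gamma(t):=(\gamma(t),\gamma(\beta(t)))$. Then $\Gamma(0)=0$ and $|\Gamma|_n\le6$. The curve $\Gamma$ is $20\rho$-Lipschitz for $|\cdot|_n$ and $14\rho$-Lipschitz for $\|\cdot\|_\infty$. Let $\iota_{a,a'}$ be the function that equals $1$ up to $a$, equals $0$ from $a'$ on, and is affine in between.

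Write $z=(z_1,z_2,z_3)\in\R^{2n}\times\R^{2n}\times\R^n$, so that $\hat z=(z_1,z_2)$, and put $\hat G:=(G(z_1),G(z_2))$. Let $h$ be the mean of the coordinates of $z_3$, truncated to $[0,5]$. It is $1$-Lipschitz. For $z_1\in\mathcal U$, define
\[
t:=\pi(z_1),\qquad r:=|\hat z-\Gamma(t)|_n/\rho,\qquad t^+:=t+2\iota_{1,2}(h)-1\ \text{ truncated to }[0,M].
\]
For $z_1\notin\mathcal U$, put $r:=\infty$; the terms involving $t$ below are then zero. We set $F^\beta:=(\hat F,F_h\mathbf 1)$, where $\mathbf 1\in\R^n$ is the all-ones vector and
\begin{align*}
\hat F&:=\iota_{3,4}(h)\,\bigl(\hat G+\iota_{1/20,1/10}(r)\,(\Gamma(t^+)-\hat G)\bigr),\\
\chi&:=\iota_{1/40,1/20}(r)\,\max\{\iota_{2,3}(h),\iota_{1/2,1}(t)\},\\
F_h&:=(1-\rho)h+5\rho(1-\chi).
\end{align*}
The map $F^0$ is given by the same formulas with $r:=\infty$ everywhere. All these maps take values in $[-5,5]^{5n}$.

Near the path, $\hat F$ moves points forwards when $h$ is small and backwards when $h$ is larger. For large $h$ it sends everything to the start. Away from the path, $h$ is pushed upwards.

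\emph{Step 3: proof of (i).}
We have $F^\beta=F^0$ wherever $r\ge1/10$. This includes all $z$ with $|\hat z|_n>6.1$. It also includes all $z$ for which $z_1$ is at distance at least $\rho/10$ from the image of $\gamma$, and hence a neighbourhood of $\{z_1\notin\mathcal U\}$. Where $r\le1/10$, the identity $G\circ\gamma=\gamma$ gives
\[
\|\Gamma(t^+)-\hat G\|_\infty\le\|\Gamma(t^+)-\Gamma(t)\|_\infty+\|\Gamma(t)-\hat G\|_\infty\le14\rho+1.4\rho\le16\rho .
\]
So $\|F^\beta-F^0\|_\infty\le16\rho$. On $\{z_1\in\mathcal U\}$, the functions $t$, $t^+$, $r$ and $\chi$ are locally $C/\rho$-Lipschitz by \eqref{eq:pi}. The coordinates of $\Gamma(t^+)$ and $\hat G$ are locally $C$-Lipschitz. In the formulas of Step 2, the cutoff in $r$ and the function $\chi$ multiply quantities of size $O(\rho)$. So every coordinate is locally, and hence globally, $K_0$-Lipschitz.

\emph{Step 4: proof of (ii).}
Put $\epsilon:=\rho/2000$ and assume that $|F^\beta(z)-z|_n\le\epsilon$. Since $F_h\in[0,5]$, we have $|h-F_h|\le\epsilon$, that is,
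\begin{equation}\label{eq:h}
|h-5(1-\chi)|\le1/2000 .
\end{equation}
Moreover, \eqref{eq:pi} gives the implication
\begin{equation}\label{eq:obs}
\hat F=\Gamma(t')\text{ for some }t'\quad\Longrightarrow\quad |t-t'|\le10^{-3}\ \text{ and }\ r\le\tfrac1{2000}+20\cdot10^{-3}\le\tfrac1{40}.
\end{equation}

Suppose that $\chi=0$. Then $h>4$ by \eqref{eq:h}, so $\hat F=0=\Gamma(0)$. Now \eqref{eq:obs} gives $\chi=1$, which is a contradiction.

Hence $\chi>0$. This means that $r<1/20$, and that $h<3$ or $t<1$. If $h<3$, then $\hat F=\Gamma(t^+)$. If $h\ge3$ and $t<1$, then $t^+=0$, and again $\hat F=0=\Gamma(t^+)$. So \eqref{eq:obs} yields $r\le1/40$ and $|t-t^+|\le10^{-3}$.

If $h\le2$, this gives $\chi=1$. If $h>2$, then $t-t^+=\min\{t,1\}$, so $t\le10^{-3}$ and again $\chi=1$. By \eqref{eq:h} we conclude that $h<1$, and so $t^+=\min\{t+1,M\}$. Together with $|t-t^+|\le10^{-3}$, this forces $t^+=M$.

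Therefore $|z_2-\gamma(\beta(M))|_n\le\epsilon$. The points $\gamma(1),\dots,\gamma(S)$ are $\rho$-separated, so the one nearest to $z_2$ identifies $\beta(M)$.

\emph{Step 5: proof of (iii).}
If a point of the cylinder has $r\le1/10$, then its parameter $t$ satisfies $|\hat z_0-\Gamma(t)|_n\le0.35\rho$. If no point $(\gamma(t_1),\gamma(t_2))$ lies within $0.35\rho$ of $\hat z_0$, we thus have $F^\beta=F^0$ on the cylinder.

Otherwise, choose such a pair $(t_1,t_2)$, which can be done without knowing $\beta$, and probe it. By Lemma~\ref{lem:curve}(ii), every point of the cylinder with $r\le1/10$ satisfies $|t-t_1|<1$ and $|\beta(t)-t_2|<1$. The existence of such a point implies $|\beta(t_1)-t_2|<2$. So after a miss, $F^\beta=F^0$ on the cylinder. After any other answer, $F^\beta=F^0$ at the points with $z_1\notin\mathcal U$ or $t\ge t_1+1$. At the remaining points, the formulas involve $\beta$ only at arguments below $t_1+2$, where it has been revealed.
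\end{proof}

\subsection{The lower bound and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct instances with codes in $2\ball$ and $(\delta,H/2)$-regular decoders, on which $2\eps$-iso-barycentres are hard to find. Replacing $\psi$ by $p\mapsto\psi(2p)/2$ and halving the data then gives the theorem.

We choose small absolute constants $c_1$ and $c_0$, in this order, and then a large $k_0$. The constants $C$ below do not depend on these choices. Put
\[
n:=\lfloor c_0k\rfloor,\qquad m:=\lfloor\log_{32}R\rfloor,\qquad \delta_0:=c_1\delta,\qquad \mu:=\frac{\delta_0}{5\sqrt n},
\]
and take $b,\rho,S,M$ from \eqref{eq:params}. Then $\rho\ge1/(6R)$ and $\eps\le1/\sqrt n$.

\emph{Step 1: the instances.}
Let $\nu:=5n$, and let $c^1,\dots,c^L$ be the $L=2\nu$ vectors $\pm e_j\in\R^\nu$. The codes $y^{i,\pm}$ in \eqref{eq:layer} form a set of $N':=20n$ points in dimension $15n$. Both numbers are at most $k$ if $c_0\le1/20$.

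For $u\in\R^\nu$ put $z:=\nu u/\delta_0$, so that $\|u\|=\mu|z|_n$. To the point $c^i=\pm e_j$ assign the weight
\[
W_i^\beta(u):=1\pm\delta_0F_j^\beta(z),
\]
and define $W^0$ from $F^0$ in the same way. Then
\begin{equation}\label{eq:ideal}
\frac1L\sum_{i=1}^LW_i^\beta(u)(c^i-u)=\frac{\delta_0}{\nu}\bigl(F^\beta(z)-z\bigr),
\end{equation}
and the right-hand side has norm $\mu|F^\beta(z)-z|_n$.

Let $K_1:=\max\{5K_0,8000\}$, and put
\[
\eta:=K_1\delta_0,\qquad \Lambda:=K_1\sqrt n,\qquad \lambda':=\mu\rho/100 .
\]
By Proposition~\ref{prop:hard}(i), the families $W^0$ and $W^\beta$ are admissible, and $|W_i^\beta-W_i^0|\le16\delta_0\rho\le\Lambda\lambda'$. Also $\lambda'\le\eta/\Lambda$, and $\eta\le\eta_0$ for small $c_1$. Apply Proposition~\ref{prop:realize}(ii) with $W=W^0$ and $W'=W^\beta$. Let $\psi^\beta$ be the convolution of the resulting map with a fixed smooth radial probability density supported in $\lambda'^2\ball$.

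Convolution preserves the bounds $\|D\psi^\beta-I\|\le C\eta$ and $\operatorname{Lip}(D\psi^\beta)\le C\Lambda$. For small $c_1$ and $c_0$, these are at most $\delta/2$ and $H/2$, so $\psi^\beta$ is a $(\delta,H/2)$-regular smooth diffeomorphism. Because the kernel is radial, $\psi^\beta$ still fixes the points $y^{i,\pm}$ and leaves $u$ unchanged. It also still commutes with each reflection $s_i\mapsto-s_i$. In particular, the data $x^{i,\pm}=y^{i,\pm}$ do not depend on $\beta$.

The convolution changes the Jacobian, and hence the weights, by at most $C\Lambda\lambda'^2$. So the weights of $\psi^\beta$ satisfy
\begin{equation}\label{eq:werr}
|w_{i,\pm}(u,0)-W_i^\beta(u)|\le C\sqrt n\,\mu^2\rho^2\qquad\text{for }\|u\|\le1 .
\end{equation}
By Lemma~\ref{lem:weights}, they lie in $[1/4,4]$ and are $C\sqrt n$-Lipschitz.

\emph{Step 2: an approximate iso-barycentre reveals the end of the path.}
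Let $(u,s)$ be the code of a $2\eps$-iso-barycentre, so that $\|V(u,s)\|\le4\eps$. The $s_i$-component of $V$ is
\[
\frac{w_{i,+}-w_{i,-}}{N'}-\bar ws_i .
\]
By symmetry, $w_{i,-}(u,s)$ is the value of $w_{i,+}$ at the point with $s_i$ reflected. Hence $|w_{i,+}-w_{i,-}|\le C\sqrt n|s_i|$. For large $n$ we have $C\sqrt n/N'\le1/8$, so the component has absolute value at least $|s_i|/8$. Thus $\|s\|\le32\eps$.

Each coordinate of $\R^\nu$ is non-zero for exactly four of the $N'=4\nu$ data points. For any numbers $a_{i,\pm}$, this gives
\begin{equation}\label{eq:avg}
\Bigl\|\frac1{N'}\sum_{i,\pm}a_{i,\pm}c^i\Bigr\|\le\frac{\max|a_{i,\pm}|}{\sqrt\nu}.
\end{equation}
The $u$-component of $V$ is $\frac1{N'}\sum_{i,\pm}w_{i,\pm}c^i-\bar wu$. So \eqref{eq:avg} yields $\|u\|\le C/\sqrt n\le1$ for large $n$. By \eqref{eq:werr} and the Lipschitz bound on the weights,
\[
|w_{i,\pm}(u,s)-W_i^\beta(u)|\le C\sqrt n\,(\eps+\mu^2\rho^2).
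\]
Using \eqref{eq:avg} and $\|u\|\le C/\sqrt n$ again, the $u$-component of $V$ differs from \eqref{eq:ideal} by at most $C(\eps+\mu^2\rho^2)$. Therefore
\[
|F^\beta(z)-z|_n\le C\Bigl(\frac\eps\mu+\mu\rho^2\Bigr)\le C\Bigl(\frac{\sqrt{c_0}}{c_1}+\frac1{\sqrt n}\Bigr)\rho\le\frac{\rho}{2000}
\]
for small $c_0$ and large $k_0$. The coordinate $u$ is the same in ambient and latent coordinates. By Proposition~\ref{prop:hard}(ii), the output of a successful algorithm therefore determines $\beta(M)$.

\emph{Step 3: a geodesic query costs $O(1/\rho)$ probes.}
Since $\psi^\beta$ leaves $u$ unchanged, the $u$-coordinates along a queried geodesic form a line or a point that is determined by the query alone. This holds whether the query is posed in ambient or in latent coordinates. The corresponding values of $\hat z$ form a line or a point $\hat\ell\subset\R^{4n}$.

Choose at most $C/\rho$ points of $\hat\ell$ such that every $\hat z\in\hat\ell$ with $|\hat z|_n\le7$ is within $\rho/8$ of one of them. Apply Proposition~\ref{prop:hard}(iii) at each chosen point, and recall that $F^\beta=F^0$ where $|\hat z|_n>6.1$. After at most $C/\rho$ probes, we know $F^\beta$ at every $z$ for which $\hat z$ is within $\rho/8$ of $\hat\ell$.

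The map $\psi^\beta(u,\cdot)$ depends on $W^\beta$ only within distance $3\lambda'+\lambda'^2\le4\lambda'$ of $u$. In the variable $z$, this distance is $4\lambda'/\mu=\rho/25<\rho/8$. So we know $\psi^\beta$ on a neighbourhood of all fibres $\{u\}\times\R^L$ over the geodesic. This determines the latent line and the full answer to the query.

\emph{Step 4: counting.}
Take an algorithm that makes at most $QN'$ queries and succeeds with probability at least $1/2$ on every instance. By Steps 2 and 3, it yields an algorithm that finds $\beta(M)$ with probability at least $1/2$ using at most $CQn/\rho$ probes. Lemma~\ref{lem:path} gives, for large $n$,
\[
Q\ge\frac{c\rho S}{n}\ge\frac cn\,32^{-m}\,b^{(m+1)/2}\ge e^{n(m+1)/400}\ge R^{n/1400}.
\]
The last step uses $m+1\ge\log_{32}R$. Since $n\ge c_0k/2$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
We have $H\ge\sqrt k\ge1$ and $R\ge\delta/(\eps H)\ge2$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} both apply. If $d,N\ge H^2$, then $k=H^2$.
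\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:merit}]
For fixed $d,N,\delta,H$, Theorem~\ref{thm:lower} gives $Q=\Omega(\eps^{-ck})$ as $\eps\to0$. This proves (i).

For (ii), run Euclidean gradient descent on $f$ from $0$ with step size $1/B$. Each step lowers $f$ by at least $\|\nabla f\|^2/(2B)$. Among the first $j$ iterates, the one with the smallest gradient therefore has $\|\nabla f\|^2\le2B^2/j$. It is an $\eps$-iso-barycentre as soon as $j\ge2B^2(B/\eps)^{2/\vartheta}$. Hence $Q=O(\eps^{-2/\vartheta})$, and letting $\eps\to0$ gives $2/\vartheta\ge ck$.
\end{proof}

\end{document}
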